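# The Range of the SIS Reproduction Number under Multi-layer Dispersal between Patches with Given Local Reproduction Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider an SIS model in which several classes of individuals share a set of patches and each class disperses by its own irreducible Markov chain. With one class, the reproduction number $\mathcal R_0$ lies between the smallest and largest reproduction numbers of the isolated patches. With several classes it need not, and we ask how far outside it can lie. Given positive recovery rates, the relative infection rates of the classes in each patch, and the isolated-patch reproduction numbers, we determine the exact range of $\mathcal R_0$ over all dispersal rates and population sizes. Its endpoints are given by an explicit optimization over circuits that change class at every patch. Dispersal can sustain an epidemic among subcritical patches if and only if two sums of log-ratios have the same nonzero sign on some circuit. Deciding this is NP-complete already for two classes. For reversible dispersal on prescribed connected undirected layers, the same formula holds over the circuits that can be routed along disjoint paths.

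**Index Terms**—Epidemic models, multi-layer networks, reproduction number, dispersal-induced outbreaks, computational complexity

## I. Introduction

Epidemics are commonly assessed and controlled one region at a time. Such a policy assumes that regions which are safe in isolation remain safe when people travel between them. Patch models allow this assumption to be tested.

This paper concerns the multi-layer SIS patch model of Abhishek and Srivastava [1], whose dispersal component goes back to Arino et al. [2]. Each class has its own dispersal network, and its infection and recovery rates may vary from patch to patch. In [1], the threshold is found for known dispersal, and networks with a common stationary population are compared numerically. We ask what the isolated patches determine about the threshold when the dispersal is unknown.

For a single class the answer is known. In the model of Allen et al. [3], $\mathcal R_0$ lies between the extreme local reproduction numbers, as shown by Gao and Ruan [4]. It also decreases with the speed of dispersal [5], [6].

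With more than one infected class, these bounds can fail. Gao and Ruan [7] for malaria, and Gao [8] for a model with frequent and infrequent travelers, showed that travel can sustain a disease that dies out in each isolated patch, and can remove one that persists in each. Lower and upper bounds on $\mathcal R_0$ are also given in [8]. For positive linear systems, a common linear Lyapunov function excludes growth through dispersal [9], [10], but this condition is only sufficient.

Another line of work bounds $\mathcal R_0$ from partial information. Bizzotto et al. [11] use row or column sums of the next-generation matrix, and Caiza et al. [12] use node-level reproduction numbers that include infection from neighbors. These quantities depend on the coupling, whereas ours are properties of the patches alone. We have not found an exact range of $\mathcal R_0$ in terms of such data for a model with several dispersing classes.

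The paper makes four contributions. First, we find this range when the dispersal rates and population sizes are free. Second, we deduce an exact criterion for dispersal-induced outbreaks, together with optimal bounds that do not depend on the number of patches or layers. Third, we find the range for reversible dispersal on prescribed undirected layers. Fourth, we characterize the local targets that contain the epidemic under every dispersal pattern and show that testing them is computationally hard. The main proof views infection as a network flow with gains and uses standard decomposition and potential arguments [13].

Section II states the model, and Section III determines the range. Section IV treats prescribed layers, and Section V treats intervention. Examples appear in Section VI and conclusions in Section VII.

### Mathematical notation

We write $\boldsymbol a\gg \boldsymbol 0$ when all entries of $\boldsymbol a$ are positive, $\rho$ for the spectral radius, and $\Delta_k$ for the set of probability vectors in $\mathbb R^k$. A *cell* is a pair $(i,\alpha)$ consisting of a patch and a class.

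## II. SIS Model with Unknown Multi-layer Dispersal

There are $n\ge2$ patches and $m$ classes. Class $\alpha$ moves according to a continuous-time Markov chain with rates $q^\alpha_{ij}$. In cell $(i,\alpha)$, the recovery rate is $\delta_i^\alpha$ and the infection rate is $c_i\beta_i^\alpha$. The table $\beta$ describes how the classes compare within a patch, and $c_i>0$ is the contact level of the patch. Put $u_i^\alpha=\beta_i^\alpha/\delta_i^\alpha$.

**Assumption 1.** All $\beta_i^\alpha$ and $\delta_i^\alpha$ are positive, and every chain is irreducible.

Let $x_i^\alpha>0$ be the stationary number of individuals in cell $(i,\alpha)$. We call $\boldsymbol x$ the *census*. Define
$$N_i=\sum_\alpha x_i^\alpha,\qquad f_i^\alpha=x_i^\alpha/N_i,\qquad J_{ij}^\alpha=x_i^\alpha q_{ij}^\alpha\quad(i\ne j).$$
Stationarity means $\sum_jJ^\alpha_{ij}=\sum_jJ^\alpha_{ji}$, and a chain is *reversible* if $J^\alpha$ is symmetric. At this census, the infected fractions in the model of [1] obey
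$$\dot p_i^\alpha=c_i\beta_i^\alpha(1-p_i^\alpha)\sum_{\alpha'}f_i^{\alpha'}p_i^{\alpha'}-\delta_i^\alpha p_i^\alpha-(L^\alpha \boldsymbol p^\alpha)_i,$$
where
$$x_i^\alpha(L^\alpha\boldsymbol p^\alpha)_i=\sum_{j\ne i}J_{ji}^\alpha\,(p_i^\alpha-p_j^\alpha).$$

Let $B^\alpha,D^\alpha,F^\alpha$ be diagonal with entries $c_i\beta_i^\alpha$, $\delta_i^\alpha$, $f_i^\alpha$. Let $B,D,L$ be the direct sums over the classes, and let $F=\boldsymbol 1_m\otimes[F^1,\dots,F^m]$. The reproduction number is
$$\mathcal R_0=\rho\big((L+D)^{-1}BF\big).$$
By [1], the disease dies out if $\mathcal R_0\le1$, and a stable endemic equilibrium exists if $\mathcal R_0>1$. If patch $i$ is closed with its stationary population inside, its reproduction number is
$$R_i=c_i\sum_\alpha f_i^\alpha u_i^\alpha. \tag{1}$$

We regard $\beta$ and $\delta$ as fixed. A *configuration* is a choice of chains, class sizes and contact levels. For any chains and class sizes, (1) determines the contact levels that produce prescribed values $R_i=r_i$.

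**Proposition 1 (Reduction to patches).** *Under Assumption 1, $W^\alpha=(L^\alpha+D^\alpha)^{-1}D^\alpha$ is a positive stochastic matrix, and $\mathcal R_0=\rho(K)$, where*
$$K=\sum_\alpha F^\alpha W^\alpha\operatorname{diag}(c_iu_i^\alpha).$$
*For fixed chains and census, $K=\tilde K\operatorname{diag}(R_i)$ with $\tilde K$ independent of the contact levels.*

*Proof.* The matrix $L^\alpha+D^\alpha$ is an irreducible nonsingular M-matrix, and $L^\alpha\boldsymbol 1=\boldsymbol 0$. This gives the claim about $W^\alpha$. Write $F=(\boldsymbol 1_m\otimes I_n)[F^1,\dots,F^m]$ and use $\rho(XY)=\rho(YX)$ to obtain $K$. The last claim follows from (1). ∎

## III. Analysis of the Range of the Reproduction Number

A *circuit* $C$ of length $k\ge2$ consists of distinct patches $i_1,\dots,i_k$ and classes $\alpha_1,\dots,\alpha_k$ with $\alpha_l\ne\alpha_{l-1}$. Indices are taken modulo $k$. Its $l$-th *leg* goes from $i_l$ to $i_{l+1}$ in class $\alpha_l$.

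We mark quantities at the departure cell $(i_l,\alpha_l)$ by $(\cdot)_l^+$, and at the arrival cell $(i_l,\alpha_{l-1})$ by $(\cdot)_l^-$. Define
$$U(C)=\sum_{l=1}^k\log\frac{u_l^+}{u_l^-},\qquad V(C)=\sum_{l=1}^k\log\frac{\delta_l^+}{\delta_l^-}.$$
Factors that depend only on the patch or only on the class cancel from these sums. Reversing $C$ changes the sign of both. A single patch counts as a *trivial circuit*, with $k=1$ and $U=V=0$.

Let
$$\kappa(s,t)=\frac{\cosh^2\frac{s+t}4}{\cosh^2\frac{s-t}4},\qquad\text{equivalently}\qquad \tanh\frac{\log\kappa(s,t)}4=\tanh\frac s4\,\tanh\frac t4. \tag{2}$$
The same expression occurs in Lee's bound on confounding bias [14]. For $\boldsymbol r\gg\boldsymbol 0$, set
$$\mathcal R_+(\boldsymbol r)=\max_C\ \max_{\xi,\eta\in\Delta_k}\ \min_l\ r_{i_l}\,\kappa\big(\xi_lU(C),\eta_lV(C)\big),$$
$$\mathcal R_-(\boldsymbol r)=\min_C\ \min_{\xi,\eta\in\Delta_k}\ \max_l\ r_{i_l}\,\kappa\big(\xi_lU(C),\eta_lV(C)\big).$$
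The trivial circuits give $\mathcal R_-\le\min_i r_i$ and $\mathcal R_+\ge\max_i r_i$.

**Theorem 2 (Exact range).** *Under Assumption 1, the following statements hold for every $\boldsymbol r\gg\boldsymbol 0$:*

*(i) every configuration with $R_i=r_i$ for all $i$ satisfies $\mathcal R_-(\boldsymbol r)\le\mathcal R_0\le\mathcal R_+(\boldsymbol r)$;*

*(ii) the values of $\mathcal R_0$ over these configurations form an interval with endpoints $\mathcal R_-(\boldsymbol r)$ and $\mathcal R_+(\boldsymbol r)$, even if only reversible chains are used.*

The endpoints themselves need not be attained.

*Proof.* Statement (ii) is proved in the Appendix. For (i), write $R=\mathcal R_0$. There is nothing to prove unless $R>\max_i r_i$ or $R<\min_i r_i$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

Choose $\boldsymbol a\gg\boldsymbol 0$ with $K\boldsymbol a=R\boldsymbol a$, and define
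$$b_i^\alpha=c_iu_i^\alpha a_i,\qquad \boldsymbol\phi^\alpha=W^\alpha\boldsymbol b^\alpha/R\gg\boldsymbol 0.$$
In each cell let
$$g=x\delta\,(b/R-\phi),\qquad h=x\,(b/r_i-\phi). \tag{3}$$
The definition of $W^\alpha$ gives
$$g_i^\alpha=x_i^\alpha(L^\alpha\boldsymbol\phi^\alpha)_i=\sum_j\big(J_{ij}^\alpha\phi_i^\alpha-J_{ji}^\alpha\phi_j^\alpha\big). \tag{4}$$
Thus $g$ is the net export of infection from the cell. The eigenvalue equation says $\sum_\alpha x_i^\alpha\phi_i^\alpha=N_ia_i$, while (1) says $\sum_\alpha x_i^\alpha b_i^\alpha=r_iN_ia_i$. Hence
$$\sum_\alpha h_i^\alpha=0\qquad\text{for every } i. \tag{5}$$

**Step 1: Matching exporters with importers.** Fix a class, omit its index, and list the patches in nonincreasing order of $\phi$. Let $S$ be an initial segment of the list, and choose $y$ with $\phi\ge y$ on $S$ and $\phi\le y$ off $S$. By (4) and stationarity,
$$\sum_{i\in S}g_i=\sum_{i\in S,\ j\notin S}\big[J_{ij}(\phi_i-y)+J_{ji}(y-\phi_j)\big]\ge0.$$
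The sum over all patches is zero. Going down the list, we can therefore supply each importer from the unused exports of earlier patches.

Doing this in every class gives a finite family of *arcs* with weights $E>0$. Each arc goes from a cell with $g>0$, its tail, to a cell of the same class with $g<0$, its head. It satisfies
$$\phi_{\rm tail}\ge\phi_{\rm head}. \tag{6}$$
The weights of the arcs incident to a cell add up to $|g|$.

**Step 2: A balance inequality in each patch.** Put
$$\lambda_i=\tfrac12\log\frac R{r_i},\qquad \theta_i^\alpha=\log\frac{b_i^\alpha}{\sqrt{Rr_i}\,\phi_i^\alpha}.$$
Then $\sigma\lambda_i>0$, and (3) becomes
$$g=x\delta\phi\,(e^{\theta-\lambda_i}-1),\qquad h=x\phi\,(e^{\theta+\lambda_i}-1). \tag{7}$$

Call a cell *extreme* if $|\theta|>|\lambda_i|$. In an extreme cell, $g$ and $h$ both have the sign of $\theta$, and
$$\gamma:=\frac hg=\frac{e^{\lambda_i}}{\delta}\cdot\frac{\sinh\frac{\theta+\lambda_i}2}{\sinh\frac{\theta-\lambda_i}2}=\frac{e^{\lambda_i+\psi}}{\delta},\qquad\text{where}\quad\tanh\frac\theta2\tanh\frac\psi2=\tanh\frac{\lambda_i}2. \tag{8}$$
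The number $\psi$ has the sign of $\sigma\theta$.

In any other cell, $\sigma h\ge0$ and $\sigma g\le0$. Consequently, every tail is extreme if $\sigma=1$, and every head is extreme if $\sigma=-1$. Removing the non-extreme cells from (5) gives
$$\sigma\Big(\sum_{\text{extreme tails in }i}E\gamma_{\rm tail}-\sum_{\text{extreme heads in }i}E\gamma_{\rm head}\Big)\le0, \tag{9}$$
where both sums run over arcs.

Call an arc *extreme* if both its ends are extreme. Any other arc contributes exactly one term to the inequalities (9). That term is positive after the signs are included. Hence (9) remains true when both sums are restricted to extreme arcs.

At least one extreme arc exists. If there were no arcs, then $\theta=\lambda_i$ and $\sigma h>0$ in every cell, contradicting (5). If there were only non-extreme arcs, the left side of (9) would be positive for some $i$.

**Step 3: Extracting a circuit.** Regard the extreme arcs as a directed multigraph on the patches. Give each arc the length $\sigma\log(\gamma_{\rm tail}/\gamma_{\rm head})$.

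Suppose that every directed cycle has positive length. Then there are numbers $\pi_i$ such that each arc $i\to j$ has length greater than $\pi_j-\pi_i$. To obtain them, decrease all lengths slightly and take shortest-path distances from an added source. It follows that
$$\sigma\big(e^{\sigma\pi_i}\gamma_{\rm tail}-e^{\sigma\pi_j}\gamma_{\rm head}\big)>0$$
on each extreme arc. Multiply by $E$ and sum over the arcs. This contradicts the restricted inequalities (9), weighted by $e^{\sigma\pi_i}$ and summed over $i$.

There is therefore a directed cycle with
$$\sigma\sum_l\log(\gamma_l^+/\gamma_l^-)\le0. \tag{10}$$
No cell is both a head and a tail, so consecutive arcs have different classes. The cycle is thus a circuit $C$.

**Step 4: Evaluating the circuit.** We have $\theta_l^+>0>\theta_l^-$. Put
$$s_l=|\theta_l^+|+|\theta_l^-|,\qquad t_l=|\psi_l^+|+|\psi_l^-|.$$
In each cell, $\log\phi=\log u-\theta$ plus a term that depends only on the patch. Take logarithms in (6) and sum around $C$. Also substitute (8) in (10). The patch terms cancel in both computations, leaving
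$$\sum_ls_l\le U(C),\qquad\sum_lt_l\le\sigma V(C). \tag{11}$$

The function $\log\tanh$ is concave on $(0,\infty)$. Applying (8) to the two cells at $i_l$ therefore gives
$$\tanh\frac{s_l}4\,\tanh\frac{t_l}4\ge\tanh\frac{|\lambda_{i_l}|}2.$$
Take $\xi_l=s_l/\sum_js_j$ and $\eta_l=t_l/\sum_jt_j$. By (11),
$$\sigma\tanh\frac{\xi_lU}4\,\tanh\frac{\eta_lV}4\ge\sigma\tanh\frac{\log(R/r_{i_l})}4.$$
By (2), this means $\sigma\big(r_{i_l}\kappa(\xi_lU,\eta_lV)-R\big)\ge0$ for every $l$. Thus $R\le\mathcal R_+$ if $\sigma=1$, and $R\ge\mathcal R_-$ if $\sigma=-1$. ∎

The formula simplifies when only the extreme local numbers are used. Define
$$\kappa_C=\kappa\Big(\frac{U(C)}k,\frac{V(C)}k\Big),\qquad\kappa_+=\max_C\kappa_C\ge1,\qquad\kappa_-=\min_C\kappa_C\le1.$$
For a positive table $T$, let $\omega(T)$ be the least possible difference between the largest and smallest entries of $\log T_i^\alpha-y_i-z^\alpha$, over real $y_i,z^\alpha$. It is the value of a linear program. It vanishes exactly when $T$ has *product form*, that is, when it is a patch factor times a class factor.

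**Corollary 3 (Dispersal-induced outbreaks).** *Under Assumption 1, the following statements hold:*

*(i) every configuration satisfies*
$$\kappa_-\min_iR_i\le\mathcal R_0\le\kappa_+\max_iR_i,$$
*and both constants are optimal, since $\mathcal R_\pm(r\boldsymbol 1)=\kappa_\pm r$;*

*(ii) $\mathcal R_0\le\max_iR_i$ in every configuration if and only if no circuit has $UV>0$, and $\mathcal R_0\ge\min_iR_i$ in every configuration if and only if no circuit has $UV<0$;*

*(iii) if some circuit has $UV>0$, then every census admits a configuration with $\max_iR_i<1<\mathcal R_0$;*

*(iv) for all $m$ and $n$,*
$$\kappa_+\le\kappa\big(\omega(u),\omega(\delta)\big),\qquad\kappa_-\ge\frac1{\kappa\big(\omega(u),\omega(\delta)\big)},\qquad\kappa_+\le\cosh^2\frac{\omega(\beta)}4,$$
*and each bound is an equality for suitable rates with $m=n=2$.*

*Proof.* By concavity of $\log\tanh$, for any $\xi,\eta\in\Delta_k$ some index $l$ satisfies
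$$\Big|\tanh\frac{\xi_lU}4\tanh\frac{\eta_lV}4\Big|\le\Big|\tanh\frac U{4k}\tanh\frac V{4k}\Big|.$$
For this index, $\kappa(\xi_lU,\eta_lV)$ lies between $1$ and $\kappa_C$, and hence in $[\kappa_-,\kappa_+]$. This gives the bounds in (i). Uniform weights give equality when $\boldsymbol r=r\boldsymbol 1$. Statement (ii) follows because $\kappa_C-1$ has the sign of $UV$.

For (iii), fix the census, choose the contact levels so that all $R_i=1$, and orient $C$ so that $U,V>0$. Since $U>0$, we can choose $\boldsymbol a$, positive on $C$ and zero elsewhere, such that $b=cua$ satisfies $b_l^+=e^{U/k}b_{l+1}^-$. We can also choose $E_l>0$ with
$$E_l/\delta_l^+=e^{-V/k}E_{l-1}/\delta_l^-.$$
For small $\varepsilon>0$, put
$$\phi_l^+=b_l^+-\frac{\varepsilon E_l}{x_l^+\delta_l^+},\qquad\phi_l^-=b_l^-+\frac{\varepsilon E_{l-1}}{x_l^-\delta_l^-},$$
and put $\phi=b$ in all other cells.

Give leg $l$ the symmetric flux $\varepsilon E_l/(\phi_l^+-\phi_{l+1}^-)>0$ in layer $\alpha_l$, and set all other fluxes to zero. The matrices $W^\alpha$ are still defined, and $\boldsymbol\phi^\alpha=W^\alpha\boldsymbol b^\alpha$. Therefore
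$$(K\boldsymbol a)_{i_l}=a_{i_l}+\frac{\varepsilon}{N_{i_l}}\Big(\frac{E_{l-1}}{\delta_l^-}-\frac{E_l}{\delta_l^+}\Big)>a_{i_l},$$
so $\rho(K)>1$. This inequality survives adding small symmetric fluxes between all patches and slightly lowering all contact levels.

For (iv), cancellation of patch and class factors gives $|U|\le k\omega(u)$, $|V|\le k\omega(\delta)$ and $|U+V|\le k\omega(\beta)$. The bounds follow from (2). When $m=n=2$, these three inequalities are equalities for the nontrivial circuits. The bounds in (iv) are then attained when $UV>0$, $UV<0$ and $U=V$, respectively. ∎

**Remark 1 (Size of the effect).** If $\delta$ or $\beta/\delta$ has product form, the single-class bounds of [4] hold for any number of layers. If $\beta$ differs from a product table by factors in $[1,4]$, then $\mathcal R_0\le\frac98\max_iR_i$, whatever the recovery rates and the dispersal.

**Remark 2 (Comparison with Lyapunov conditions).** Suppose all $R_i=1$. In terms of numbers infected, the left null vector of the linearization in patch $i$ is $(1/\delta_i^\alpha)_\alpha$. The patches therefore share a linear Lyapunov function, as in [9], [10], exactly when $\delta$ has product form. In that case $V\equiv0$. The exact condition is the weaker requirement that $UV\le0$ on every circuit.

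## IV. Dispersal on Prescribed Layers

The bounds above hold on any strongly connected layers, but a sparse network may permit a smaller range.

**Assumption 2.** Each class $\alpha$ has a given connected undirected graph $\mathcal G^\alpha$. Its chain is reversible, with $q_{ij}^\alpha>0$ exactly on the edges of $\mathcal G^\alpha$. If $\mathcal G^\alpha$ is complete, any irreducible chain is allowed.

This covers the random walks and Metropolis–Hastings chains used in the simulations of [1]. It also covers every irreducible chain on a tree.

Call a circuit *routable* if, for each $\alpha$, the endpoints of its legs of class $\alpha$ can be joined by pairwise vertex-disjoint paths in $\mathcal G^\alpha$. Trivial circuits are routable. On complete graphs every circuit is routable, because legs of one class have no common endpoint.

**Theorem 4 (Range on prescribed layers).** *For configurations satisfying Assumptions 1 and 2, Theorem 2 and statements (i) and (ii) of Corollary 3 hold with all circuits replaced by the routable ones.*

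*Proof.* Sharpness is proved in the Appendix. For the bounds, we show that the circuit in Step 3 can be chosen routable.

In a reversible layer, (4) reads $g_i=\sum_jJ_{ij}(\phi_i-\phi_j)$. Thus $g$ is the divergence of an acyclic flow directed toward smaller $\phi$. Decompose this flow into paths from exporters to importers, and use them as the arcs of Step 1. In a complete layer, keep the original arcs and view each as a one-edge path.

Call an ordered pair of cells of class $\alpha$ a *link* if:

- the first cell is an extreme exporter and the second is an extreme importer;
- some path in $\mathcal G^\alpha$ leads from the first to the second with $\phi^\alpha$ nonincreasing.

Steps 2 and 3 produce a cycle of links satisfying (10). Take one with the fewest legs, and fix such a path for each leg.

Suppose the paths of two legs $i\to j$ and $i'\to j'$ of the same class meet. Switching paths at a common vertex shows that $i\to j'$ and $i'\to j$ are links. These links split the cycle into two cycles with fewer legs, and their sums in (10) add up to the original sum. One of the two satisfies (10), contradicting minimality.

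The cycle is therefore routable. Step 4 applies to it without change, as do the proofs of Corollary 3(i) and (ii). ∎

## V. Local Intervention under Unknown Dispersal

Suppose that each patch controls its contact level. Call a target $\boldsymbol r\gg\boldsymbol0$ *safe* if $\mathcal R_0\le1$ in every configuration with $R_i\le r_i$ for all $i$. We place no restriction on the graphs in this section.

**Theorem 5 (Safe local targets).** *Under Assumption 1, the following statements hold:*

*(i) $\boldsymbol r$ is safe if and only if $\mathcal R_+(\boldsymbol r)\le1$; the safe targets form a convex set in the variables $\log r_i$, and the largest safe common target is $1/\kappa_+$;*

*(ii) for every even $n$, there are two-class rates with $\kappa_+$ arbitrarily large for which every proper subset of the patches has $\kappa_+=1$;*

*(iii) for $m=2$ and rational rates written in binary, it is NP-complete to decide whether some configuration has $\max_iR_i<1<\mathcal R_0$.*

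*Proof.* By Proposition 1, $\mathcal R_0$ is nondecreasing in each $R_i$. Theorem 2 and Corollary 3 then give the criterion and the common target in (i). Kingman's theorem [15] states that the spectral radius of a nonnegative matrix with log-convex entries is log-convex. Thus $\log\rho(\tilde K\operatorname{diag}\boldsymbol r)$ is convex in $\log\boldsymbol r$, and so is its supremum $\log\mathcal R_+$.

For the other statements let $m=2$. Given a nontrivial circuit, put $\chi_i=1$ if it leaves patch $i$ in class 1, $\chi_i=-1$ if it leaves in class 2, and $\chi_i=0$ if it omits $i$. The vectors obtained are exactly the nonzero $\chi\in\{0,\pm1\}^n$ with $\sum_i\chi_i=0$.

Given $z>1$ and $\tau_1,\dots,\tau_n>0$, take all class-2 rates equal to one, and set
$$\beta_1^1=z^2,\quad\delta_1^1=z\tau_1,\qquad\beta_i^1=1,\quad\delta_i^1=\tau_i\quad(i\ge2). \tag{12}$$
With $T=\sum_i\chi_i\log\tau_i$, we have $U=\chi_1\log z-T$ and $V=\chi_1\log z+T$. Hence
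$$UV=\chi_1^2\log^2z-T^2.$$
Suppose that $T\ne0$ always implies $|T|\ge\log z$. Then
$$UV>0\quad\Longleftrightarrow\quad\chi_1\ne0\ \text{ and }\ T=0. \tag{13}$$
By reversal, we may take $\chi_1=1$.

For (ii), let $\tau_1=z^{n/2}$, let $\tau_i=z$ for even $i$, and let $\tau_i=1$ otherwise. Then (13) applies. The equation $T=0$ forces $\chi_i=-1$ at every even patch, and $\sum_i\chi_i=0$ forces $\chi_i=1$ at every odd patch. Thus every circuit with $UV>0$ uses all $n$ patches, and
$$\kappa_+=\cosh^2\frac{\log z}{2n}. \tag{14}$$

For (iii), Corollary 3 shows that the question is whether some circuit has $UV>0$. The signs of $U$ and $V$ can be checked by multiplying rationals, so the problem is in NP.

We reduce from Exact Cover, which is NP-complete [16]. It asks whether some subfamily of given sets $S_1,\dots,S_M$ partitions a ground set $X$. Assign the first $|X|+M$ primes to the elements and sets, calling them $P_v$ for $v\in X$ and $P'_j$ for $j\le M$. Create the following patches:

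- patch 1, with $\tau_1=\prod_{v\in X}P_v\prod_jP'_j$;
- for each $j$, two patches with $\tau=P'_j\prod_{v\in S_j}P_v$ and $\tau=P'_j$;
- $M-1$ patches with $\tau=1$.

Use (12) with $z=1+1/\prod_i\tau_i$. These data have polynomial size. A nonzero $T$ is the logarithm of a ratio of distinct positive integers, both at most $\prod_i\tau_i$. Hence (13) applies.

Let $\chi_1=1$ and $T=0$. The exponent of $P'_j$ forces the two patches of $S_j$ to have signs $-1$ and $0$, in some order. The exponents of the $P_v$ then say that the sets whose first patch has sign $-1$ partition $X$.

Conversely, an exact cover supplies such signs. Giving the last $M-1$ patches sign $+1$ makes $\sum_i\chi_i=0$. ∎

**Remark 3.** By Corollary 3(iii), statement (iii) also holds when the census is prescribed, for example when it is uniform. With known dispersal, optimal intervention is a geometric program [1]. With unknown dispersal, the safe set is still convex, but testing membership is coNP-hard. Corollary 3(iv) supplies a safe common target by linear programming.

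## VI. Numerical Illustrations

All values in this section are exact.

### A. Creating and removing an epidemic

Take two patches, two classes, $c_i=1$, and a flux $J$ in each direction in both layers. Let class 2 have the data of class 1 with the patches exchanged. By symmetry, the Perron vector of $K$ is $(1,1)$.

For $\beta^1=(8,\frac12)$, $\delta^1=(4,1)$ and $x^1=(1,4)$, we obtain
$$R_1=R_2=\frac45,\qquad\mathcal R_0=\frac54-\frac9{10(J+2)}.$$
The disease becomes endemic when $J>8/5$. Here $\kappa_+=25/16$, and the bound of Corollary 3(i) is approached as $J\to\infty$.

For $\beta^1=(2,2)$, $\delta^1=(1,4)$ and $x^1=(1,1)$, we obtain
$$R_1=R_2=\frac54,\qquad\mathcal R_0=\frac{4J+5}{5J+4}.$$
The disease dies out when $J\ge1$. Here $\kappa_-=16/25$, and the lower bound is approached.

### B. Influence of the network structure

The pairs complete–line, complete–ring and complete–star are compared in [1]. Consider these pairs on four patches, with the rates from Theorem 5(ii) and $z=16$. No three patches can produce an outbreak while subcritical, but (14) gives $\kappa_+=9/8$ for all four.

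The circuit $1\to4\to3\to2\to1$, starting in class 1, attains this value. Its class-2 legs are $4\to3$ and $2\to1$, so it is routable when layer 2 is the line $1$–$2$–$3$–$4$ or the corresponding ring. On those networks, a common local number in $(8/9,1)$ can produce an endemic state.

On a star, every path joining distinct patches contains the hub, so a routable circuit has at most one class-2 leg. Theorem 4 then gives $\mathcal R_0\le\max_iR_i$ for every configuration on the complete–star pair.

## VII. Conclusions and Future Directions

We found the exact range of the multi-layer SIS reproduction number that is compatible with given recovery rates, relative infection rates and local reproduction numbers. Each endpoint is determined by one circuit of patches and classes. For reversible dispersal, the network matters only through which circuits it can route. The resulting criterion for dispersal-induced outbreaks is explicit, but it is NP-complete to decide and cannot be checked on subsets of bounded size.

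We have not determined the exact range for nonreversible chains on general prescribed digraphs, or for a prescribed census. The bounds of Theorem 2 remain valid in both cases. Latent periods and general contact matrices within patches are further natural directions.

## Appendix: Proof of Theorem 2(ii) and of Sharpness in Theorem 4

We work with reversible chains on connected graphs $\mathcal G^\alpha$ and with routable circuits. Taking complete graphs gives Theorem 2(ii).

Any positive census and any positive symmetric fluxes on the edges define such chains, through $q_{ij}^\alpha=J_{ij}^\alpha/x_i^\alpha$. Choose the contact levels so that $R_i=r_i$. This parameter set is connected and $\mathcal R_0$ is continuous on it, so the values of $\mathcal R_0$ form an interval. In view of the bounds already proved, it suffices to approach $\mathcal R_+$ and $\mathcal R_-$.

**Fast mixing in blocks.** In a reversible layer, $W\boldsymbol b$ is the minimizer of
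$$\sum_ix_i\delta_i(\phi_i-b_i)^2+\sum_{\{i,j\}}J_{ij}(\phi_i-\phi_j)^2.$$
Partition the graph into connected blocks. Give the edges within blocks flux $1/\zeta$ and the other edges flux $\zeta$.

As $\zeta\to0$, the vector $W\boldsymbol b$ converges to the blockwise mean of $\boldsymbol b$ with weights $x_i\delta_i$. Indeed, the minimizers are bounded because $W$ is stochastic. Comparison with the blockwise mean shows that every limit point is constant on blocks and minimizes the first sum among such vectors.

**Reduction to a circuit.** Fix a routable circuit $C$ with $k\ge2$ and positive numbers $x_l^\pm$.

For each class used by $C$, extend its disjoint paths to a partition into connected blocks, with one path in each block. This is possible because the graph is connected. For each unused class, take a single block.

Give the $2k$ cells of $C$ the populations $x_l^\pm$. Give the cell $(i_1,\alpha)$ population $\varepsilon$ for each unused class $\alpha$, and give all remaining cells population $\varepsilon^2$.

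Let $\zeta\to0$ and then $\varepsilon\to0$. The fractions $f_i^\alpha$ and the contact levels converge. Each block mean converges to the weighted mean over the two ends of its leg, or to the value at $i_1$ for an unused class. Thus $K$ converges to a matrix whose columns outside $C$ vanish.

It follows that $\mathcal R_0\to\rho(K_C)$, where $K_C$ is the $k\times k$ matrix given by
$$(K_C\boldsymbol a)_l=f_l^+\bar b_l+f_l^-\bar b_{l-1},\qquad \bar b_l=\frac{x_l^+\delta_l^+b_l^++x_{l+1}^-\delta_{l+1}^-b_{l+1}^-}{x_l^+\delta_l^++x_{l+1}^-\delta_{l+1}^-}.$$
Here
$$f_l^\pm=\frac{x_l^\pm}{x_l^++x_l^-},\qquad b_l^\pm=c_lu_l^\pm a_l,\qquad c_l=\frac{r_{i_l}}{f_l^+u_l^++f_l^-u_l^-}.$$
In particular, $\rho(K_C)$ is nondecreasing in each $r_{i_l}$.

For a trivial circuit all classes are unused. The same construction leaves only column $i_1$, with diagonal entry $r_{i_1}$. Hence every $r_i$ is a limit of values of $\mathcal R_0$.

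**Choice of populations.** It remains to treat $R=\mathcal R_+>\max_ir_i$, with $\sigma=1$, and $R=\mathcal R_-<\min_ir_i$, with $\sigma=-1$.

Take an optimizing triple $(C,\xi,\eta)$ and put $\kappa_l=\kappa(\xi_lU,\eta_lV)$. Then $\sigma(\kappa_l-1)>0$ for every $l$. After reversing $C$ if necessary, all $\xi_lU$ are positive. Define
$$r'_l=\frac R{\kappa_l},\qquad\lambda_l=\tfrac12\log\kappa_l,\qquad\theta_l=\frac{\xi_lU}2,\qquad\psi_l=\frac{\eta_lV}2.$$
The definition of $R$ gives $\sigma(r_{i_l}-r'_l)\ge0$. By (2),
$$\tanh\frac{\theta_l}2\tanh\frac{\psi_l}2=\tanh\frac{\lambda_l}2,$$
and therefore $\theta_l>|\lambda_l|$.

Choose positive numbers $\phi_l$ and $E_l$ with
$$\frac{\phi_l}{\phi_{l-1}}=e^{-2\theta_l}\frac{u_l^+}{u_l^-},\qquad\frac{E_l}{E_{l-1}}=e^{-2\psi_l}\frac{\delta_l^+}{\delta_l^-}. \tag{15}$$
Both recursions close around the circuit, because $\sum_l2\theta_l=U$ and $\sum_l2\psi_l=V$. Set
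$$x_l^+=\frac{E_l}{\delta_l^+\phi_l\,(e^{\theta_l-\lambda_l}-1)},\qquad x_l^-=\frac{E_{l-1}}{\delta_l^-\phi_{l-1}\,(1-e^{-\theta_l-\lambda_l})},$$
$$b_l^+=\sqrt{Rr'_l}\,e^{\theta_l}\phi_l,\qquad b_l^-=\sqrt{Rr'_l}\,e^{-\theta_l}\phi_{l-1},\qquad a_l=f_l^+\phi_l+f_l^-\phi_{l-1}.$$
All these numbers are positive.

Evaluate (3) with $r'_l$ in place of $r_{i_l}$, assigning the value $\phi_l$ to both ends of leg $l$. By (7), $g_l^+=E_l$ and $g_l^-=-E_{l-1}$. Thus $g_l^++g_{l+1}^-=0$, which says that $\bar b_l=R\phi_l$.

By (8) and the second relation in (15),
$$h_l^++h_l^-=e^{\lambda_l}\Big(\frac{E_le^{\psi_l}}{\delta_l^+}-\frac{E_{l-1}e^{-\psi_l}}{\delta_l^-}\Big)=0.$$
This says that $f_l^+b_l^++f_l^-b_l^-=r'_la_l$. The first relation in (15) gives $b_l^+/u_l^+=b_l^-/u_l^-$. Together, these identities show that $b_l^\pm=c_lu_l^\pm a_l$, with $c_l$ computed from $r'_l$.

For the local numbers $r'_l$, we therefore have $K_C\boldsymbol a=R\boldsymbol a$ with $\boldsymbol a\gg\boldsymbol0$, so $\rho(K_C)=R$. Restoring the prescribed numbers $r_{i_l}$ gives $\sigma(\rho(K_C)-R)\ge0$ by monotonicity. Since $\rho(K_C)$ is a limit of admissible values of $\mathcal R_0$, the bounds already proved force equality. ∎
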